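# The optimal warp for hazard rate estimation on the half-line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which deformation of time a warped kernel estimator should use to recover a smooth hazard rate from right-censored data. The loss is the squared error on the whole half-line, weighted by the probability $\phi$ of being at risk. For Sobolev regularity $\beta$, the right deformation has derivative $\phi^{1/(2\beta)}$. We prove three results. First, the minimax risk is asymptotically given by Pinsker's formula with $n$ replaced by $n/(2\beta)$, with no condition on the tails or on the censoring law. Next, a single data-driven estimator attains this exact constant for all $\beta>0$. Last, the usual deformations fail: the total time on test cannot beat the rate $n^{-1/2}$, and an unwarped kernel loses a logarithm. We also find the powers of $\phi$ that can serve as weights without changing the rate.

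**Keywords:** Adaptive estimator. Censored data. Hazard rate. Pinsker constant. Warped kernel.

**AMS Subject Classification:** 62G05; 62C20; 62N02.

## 1. Introduction

Let $Z$ be a lifetime with hazard rate $s$ and cumulative hazard $\Lambda$, and let $C$ be an independent censoring time with law $G$ on $[0,\infty]$. We observe $n$ independent copies $(X_i,Y_i)$ of $X=Z\wedge C$, assumed finite, and $Y=\mathbf 1_{Z\le C}$. Put $\phi(x)=\mathbb P(X>x)$ and $K_h=K(\cdot/h)/h$. For $\gamma\ge0$, consider

$$
x\mapsto\frac1n\sum_{i=1}^nY_i\,\phi(X_i)^{\gamma-1}K_h\big(\Phi_\gamma(x)-\Phi_\gamma(X_i)\big),\qquad \Phi_\gamma(x)=\int_0^x\phi^\gamma. \tag{1}
$$

For $\gamma=0$, this is the classical kernel estimator (Watson and Leadbetter 1964), with $\phi$ known. For $\gamma=1$, the warp is the total time on test, and (1) is the estimator of Chagny (2015, Example 4). She studies it on the whole half-line under the loss $\int(\hat s-s)^2\phi$. Her rates require regularity of $s\circ\Phi_1^{-1}$, a function which depends on the censoring law. We keep her loss and ask: *if the hazard rate itself is smooth, which warp is the right one, and what is the smallest possible risk?*

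A heuristic computation suggests the answer. Near $x$, the window of (1) has width $h\phi(x)^{-\gamma}$. The integrated variance and squared bias should therefore behave like

$$
\frac1{nh}\int s\phi^\gamma\qquad\text{and}\qquad h^{2\beta}\int (s^{(\beta)})^2\phi^{1-2\beta\gamma}.
$$

A Sobolev norm controls the second integral when $\gamma\le1/(2\beta)$. The first integral is at most $1/\gamma$, and it equals $1/\gamma$ for *every* uncensored lifetime. This points to the exponent $1/(2\beta)$, and to a risk that does not depend on the underlying distribution. We prove that the minimax risk over $\{\int (s^{(\beta)})^2\le L\}$, under a mild growth condition, is equivalent to

$$
P(\beta,L)\Big(\frac{2\beta}{n}\Big)^{\nu},\qquad \nu=\frac{2\beta}{2\beta+1},\quad P(\beta,L)=\big((2\beta+1)L\big)^{1-\nu}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\nu}. \tag{2}
$$

Here $P$ is the constant of Pinsker (1980). For Sobolev densities on the line, the minimax risk is equivalent to $P(\beta,L)n^{-\nu}$ (Schipper 1996, Dalelane 2005). In this sense, a hazard rate costs exactly $2\beta$ times as many observations as a density.

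Lower bounds and adaptive estimators for hazard rates are given by Huber and MacGibbon (2004), Brunel and Comte (2005), Reynaud-Bouret (2006) and Breuil and Kaakaï (2025), among others. Brunel and Comte (2021) obtain oracle inequalities for projection estimators on non-compact sets. The closest work is that of Efromovich (2016), extended to covariates in Efromovich (2024). He finds the exact constant, and attains it adaptively, on a bounded interval where $\phi$ is positive. His constant involves $\int s/\phi$, which diverges on the half-line even without censoring. We know of no exact constant on the half-line, nor of one that is uniform over all censoring laws.

Several ingredients are borrowed. A bandwidth proportional to the design density to the power $-1/(2\beta)$ is familiar from spline regression on a compact interval (Silverman 1984, Speckman 1985). Our selection criterion is a hold-out version of the least-squares contrast of Reynaud-Bouret (2006). The lower bound combines Pinsker's prior with the van Trees inequality, as in Schipper (1996).

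Section 2 defines the estimators and bounds their risk for a fixed bandwidth. Section 3 contains the selection rule and the minimax results. Section 4 deals with the other warps. All proofs are in Section 5.

## 2. Estimation method

### 2.1. Framework

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $f^*$ for the Fourier transform, and $\|t\|_w^2=\int_0^\infty t^2w$. We fix $a\in(0,1]$ and use the loss $\|\hat s-s\|^2_{\phi^a}$. The main case is $a=1$. Integrals of functions of $\phi$ are taken over $\{\phi>0\}$.

For real $\beta>0$, let $|f|_\beta^2=(2\pi)^{-1}\int|\xi|^{2\beta}|f^*(\xi)|^2d\xi$. Let $\mathcal W(\beta,L)$ be the closure in $L^2_{\rm loc}([0,\infty))$ of the functions $c+f$, where $c\in\mathbb R$, $f\in L^2(\mathbb R)$ and $|f|^2_\beta\le L$.

For integer $\beta$, this is the usual class $\{\int_0^\infty(s^{(\beta)})^2\le L\}$, without boundary conditions. Indeed, one can extend $s$ outside $[0,k]$ by its Taylor polynomials of degree $\beta-1$, and cut these off slowly at an arbitrarily small cost.

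For $M\ge1$, let $\Sigma=\Sigma(\beta,L,M)$ be the set of all pairs $(s,G)$ such that $s\in\mathcal W(\beta,L)$ and

**(H)** $\quad 0\le s\le M(1+\Lambda)$.

Assumption (H) allows unbounded hazards, such as the Rayleigh one. The law $G$ may have atoms or bounded support, and $X$ need not have any moment.

The basic identity of the model is

$$
\mathbb E[Yt(X)]=\int_0^\infty t\,s\,\phi. \tag{3}
$$

It has the following consequence, which is the source of the universal constant.

**Lemma 1.** *For every measurable $w\ge0$,*
$$\int s\,w(\phi)\le\int_0^1w(u)\frac{du}u,$$
*with equality when there is no censoring.*

We define the difficulty of a pair by $D(s,G)=\int s\,\phi^{a/\nu-1}$. If $a>\nu$, Lemma 1 gives

$$
D(s,G)\le\frac{\nu}{a-\nu},\quad\text{with equality when there is no censoring.} \tag{4}
$$

For $a=1$, the right-hand side is $2\beta$.

### 2.2. Warped kernel strategy

The warp $\Phi_\gamma$ is unknown, and it is rough when $G$ is. We replace it by a piecewise linear estimate and shrink the window near the knots. Throughout, $n$ is large, and

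$$
\ell=\log n,\quad m=\lfloor n/\ell\rfloor,\quad p=\ell^6/n,\quad \rho=e^{-1/\ell},\quad \eta=e^{-\sqrt\ell},\quad J=\lfloor\ell\log(1/p)\rfloor\le\ell^2.
$$

Split the data into a pilot sample and a validation sample, each of size $m$, and a main sample of size $N=n-2m$. Let $\hat\phi$ be the empirical survival function of the pilot $X_i$'s. Define the knots

$$t_j=\inf\{x\ge0:\hat\phi(x)\le\rho^j\},\qquad 0\le j\le J.$$

On the block $I_j=[t_j,t_{j+1})$, $j<J$, which may be empty, we have $\rho^{j+1}<\hat\phi\le\rho^j$. Let $d(x)$ be the distance from $x$ to the nearest knot, and let $A=\{x\in[0,t_J):d(x)\ge1/n\}$.

Let $\mathcal K_r$ be the set of $C^\infty$ kernels supported in $[-1,1]$ with $\int K=1$ and $\int x^kK=0$ for $1\le k<r$. Take $\theta=(K,\gamma,h)$ with $K\in\mathcal K_r$, $\gamma>0$ and $h\in[1/n,1]$, and put $h_j=h\rho^{-j\gamma}$. We divide $I_j\cap A$ into two parts and define a local bandwidth $b$:

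- on the *core* $I_j^\circ=\{x\in I_j:d(x)\ge h_j/\eta\}$, we set $b(x)=h_j$;
- on the *rim* $I_j'=(I_j\cap A)\setminus I_j^\circ$, $b(x)$ is the largest number $2^k$, $k\in\mathbb Z$, not exceeding $\eta^2d(x)$.

The estimator is

$$
\hat s_\theta(x)=\mathbf 1_A(x)\,\frac1N\sum_{i\in\rm main}\frac{Y_i}{\hat\phi(X_i)}K_{b(x)}(x-X_i). \tag{5}
$$

The window around $x$ stays inside the block of $x$, and observations outside the window contribute zero. On the cores, (5) is the warped kernel estimator

$$\frac1N\sum_{i\in\rm main}Y_i\,\frac{\hat\Phi'(X_i)}{\hat\phi(X_i)}\,K_h\big(\hat\Phi(x)-\hat\Phi(X_i)\big),$$

where $\hat\Phi$ has slope $\rho^{j\gamma}$ on $I_j$.

### 2.3. Risk for a fixed bandwidth

Set $\mu_\beta(K)=\sup_{\xi\neq0}|1-K^*(\xi)|/|\xi|^\beta$.

**Proposition 2.** *Let $K\in\mathcal K_r$ with $r\ge\beta+2$, and let $0<\gamma\le a/(2\beta)$. There are $c_1$ and $n_0$, depending only on $(a,\beta,L,M,K,\gamma)$, such that for $n\ge n_0$, $h\in[1/n,1]$ and $(s,G)\in\Sigma$,*

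$$
\mathbb E\|\hat s_\theta-s\|^2_{\phi^a}\le\Big(1+\frac{c_1}\ell\Big)\Big\{\mu_\beta(K)^2Lh^{2\beta}+\frac{\|K\|^2}{nh}\int_{\{\phi\ge1/n\}}s\,\phi^{a-1+\gamma}\Big\}+\frac{c_1e^{3\sqrt\ell}}{n^a}.
$$

## 3. Adaptive estimation

### 3.1. Data-driven choice of the warp, kernel and bandwidth

Fix a countable set $\mathcal K\subset\mathcal K_1$ containing an $L^2$-dense subset of each $\mathcal K_r$. Enumerate the pairs formed by an element of $\mathcal K$ and a positive rational as $(K^{(i)},\gamma_i)_{i\ge1}$. Let

$$
\Theta_n=\big\{(K^{(i)},\gamma_i,\rho^k):\ i\le\ell,\ \|K^{(i)}\|\le\ell,\ 0\le k\le\ell^2\big\}.
$$

This set has at most $2\ell^3$ elements. We put $\hat s=\hat s_{\hat\theta}$, where $\hat\theta$ minimizes $\operatorname{crit}(\hat s_\theta)$ over $\Theta_n$, and

$$
\operatorname{crit}(t)=\|t\|^2_{\hat\phi^a}-\frac2m\sum_{i\in\rm validation}Y_i\,t(X_i)\,\hat\phi(X_i)^{a-1}.
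$$

The estimator $\hat s$ uses none of $\beta$, $L$, $M$ and $G$.

### 3.2. Results

**Proposition 3.** *Under* (H), *there are $c_2$ and $n_0$, depending only on $a$, $M$ and the enumeration, such that for $n\ge n_0$,*

$$
\mathbb E\|\hat s-s\|^2_{\phi^a}\le\Big(1+\frac{c_2}\ell\Big)\min_{\theta\in\Theta_n}\mathbb E\|\hat s_\theta-s\|^2_{\phi^a}+\frac{c_2\ell^6}{n^a}.
$$

**Theorem 4.** *Let $\beta,L>0$ and $M\ge1$. If $a>\nu$, then*

$$
\limsup_{n\to\infty}\ \sup_{(s,G)\in\Sigma}\Big\{n^\nu\,\mathbb E\|\hat s-s\|^2_{\phi^a}-P(\beta,L)\,D(s,G)^\nu\Big\}\le0.
$$

*If $a\le\nu$, the maximal risk of $\hat s$ over $\Sigma$ is at most $n^{-a+o(1)}$.*

The lower bound is local, and it holds even when $G$ is known.

**Theorem 5.** *Fix $G$ and a positive continuous hazard rate $s_0$ on $[0,\infty)$. For $\delta>0$, let $\mathcal V_\delta$ be the set of hazard rates $s_0+f$ with $f\in C_c^\infty(0,\infty)$, $|f|^2_\beta\le L$ and $\|f\|_\infty+\|f\|_{L^1}\le\delta$. Then*

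$$
\liminf_{n\to\infty}\ n^\nu\inf_{\tilde s}\sup_{s\in\mathcal V_\delta}\mathbb E\|\tilde s-s\|^2_{\phi^a}\ge P(\beta,L)\,D(s_0,G)^\nu,
$$

*where the infimum is over all estimators and the right-hand side may be infinite.*

Let $\mathcal R_n=\inf_{\tilde s}\sup_\Sigma\mathbb E\|\tilde s-s\|^2_{\phi^a}$ be the minimax risk.

**Corollary 1.** *Let $\beta,L>0$ and $M\ge1$.*

1. *If $a>\nu$, both $\mathcal R_n$ and the maximal risk of $\hat s$ over $\Sigma$ are equivalent to*
$$P(\beta,L)\Big(\frac{\nu}{(a-\nu)\,n}\Big)^\nu.$$
*For $a=1$, this is (2).*
2. *If $a\le\nu$, then $n^\nu\mathcal R_n\to\infty$ and $\mathcal R_n=n^{-a+o(1)}$.*

Thus $a=1$ is the only exponent in $(0,1]$ that preserves the classical rates at every regularity, which supports the choice of the weight $\phi$. The constant does not depend on $M$.

The estimator also adapts to the amount of censoring. For a constant $s_0$ and any $G$, Theorems 4 and 5 match as $\delta\to0$. For instance, take $a=1$, with exponential $Z$ and $C$ and $\mathbb P(Y=1)=q$. Then $D=2\beta q$.

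The tuning in Section 2.2 is designed for these asymptotic statements. We make no claim about its numerical performance.

## 4. The case of other warps

The exponent $1/(2\beta)$ equals $1$ when $\beta=1/2$. In that case, for $a=1$, $D=\mathbb E[Y]$ is exactly the variance factor in Chagny's risk bound. For smoother hazards, the total time on test stretches the window too much in the tail.

We show this in a favourable setting: $X$ is known to be standard exponential, and errors near the origin are not counted.

**Theorem 6.** *Let $\gamma\ge0$. Let $\tilde s$ be the estimator (1) with $K_h$ replaced by an arbitrary $k\in L^2(\mathbb R)$, and set to zero beyond a point $T\in[0,\infty]$. Both $k$ and $T$ are non-random, but may depend on $n,\beta,L$. There is $c=c(\beta,L,\gamma)>0$ such that, for large $n$,*

$$
\sup_{(s,G)\in\Sigma:\ \phi(x)=e^{-x}}\mathbb E\int_1^\infty(\tilde s-s)^2\phi\ \ge\ \begin{cases}c\,(\log n/n)^{\nu}&\text{if }\gamma=0,\\[2pt] c\,n^{-1/(1+\gamma)}&\text{if }\gamma>0.\end{cases}
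$$

In the family (1), the rate $n^{-\nu}$ therefore requires $0<\gamma\le1/(2\beta)$. Some warping is necessary, and the choice $\gamma=1$ cannot beat $n^{-1/2}$, however smooth $s$ is. This does not conflict with rates proved under regularity of $s\circ\Phi_1^{-1}$.

## 5. Proofs

We write $\lesssim$ for an inequality up to a constant depending only on the parameters that are fixed in the proof at hand.

### 5.1. Proof of Lemma 1

Let $V$ be uniform on $(0,1)$ and independent of $(X,Y)$. Then $U=\phi(X)+V(\phi(X-)-\phi(X))$ is uniform. By (3), on $\{Y=1\}$ the variable $X$ almost surely avoids the countably many jumps of $\phi$, so that $U=\phi(X)$. Using (3) again,

$$\int s\,w(\phi)=\mathbb E[Yw(U)/U]\le\mathbb E[w(U)/U],$$

with equality if $Y=1$ almost surely. □

### 5.2. The pilot sample

We can write $\hat\phi=\Gamma\circ\phi$, where $\Gamma$ is the left-continuous empirical distribution function of $m$ uniform variables. Let

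$$\Omega=\Big\{\sup_{p/2\le u\le1}|\Gamma(u)/u-1|\le1/\ell\Big\}.$$

Lemma 8 below gives $\mathbb P(\Omega^c)\le2e^{-\ell^3/12}$.

By construction, $\hat\phi>p$ on $[0,t_J)$ and $\hat\phi\le2p$ on $[t_J,\infty)$. Since $\phi\le e^{-\Lambda}$, (H) gives $s\le M(1+\log(1/\phi))$. Hence, on $\Omega$,

$$
\begin{gathered}
\phi\ge p/2\ge1/n\ \text{ and }\ s\le M\ell\ \text{ on }[0,t_J),\qquad \phi\le3p\ \text{ on }[t_J,\infty),\\
\phi\text{ and }\hat\phi\text{ both equal }\rho^j(1+O(1/\ell))\text{ on }I_j.
\end{gathered}\tag{6}
$$

Put $\bar s=s\phi/\hat\phi$ on $[0,t_J)$. From (6), the bound $\mathbb E(\hat\phi-\phi)^2\le\phi/m$ and Lemma 1,

$$
\mathbb E\Big[\mathbf 1_\Omega\int_0^{t_J}(\bar s-s)^2\phi^a\Big]\lesssim\frac\ell m\int_{\{\phi\ge1/n\}}s\,\phi^{a-1}\lesssim\ell^3n^{-a}. \tag{7}
$$

It remains to dispose of $\Omega^c$. On one block, $b$ takes the value $h_j\ge1/n$ and dyadic values at least $\eta^2/(2n)$. The reciprocals of these values sum to at most $5n/\eta^2$. Whatever the data, it follows that

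$$\|\hat s_\theta\|^2\le5n\eta^{-2}p^{-2}\|K\|^2\le n^4\|K\|^2.$$

Moreover $\|s\|_{\phi^a}\lesssim1$ by (H) and Lemma 1. So $\Omega^c$ contributes $O(1/n)$ to the risks in Propositions 2 and 3, and we work on $\Omega$ in their proofs.

### 5.3. Proof of Proposition 2

We condition on the pilot sample. On the rim $I_j'$, we have $\eta^2/(2n)\le b\le\eta h_j\le n^\gamma$, so $b$ takes $O(\ell)$ values there. The subset of $I'_j$ where $b=2^k$ has length at most $2^{k+1}/\eta^2$. Thus

$$
\int_{I_j'}\frac{dx}{b(x)}\lesssim\ell\eta^{-2}. \tag{8}
$$

• ***Outside $A$.*** The estimator vanishes there. By (6) and Lemma 1, the loss is at most

$$
M\int_0^{3p}\big(1+\log(1/u)\big)u^{a-1}du+\frac{2JM^2\ell^2}n\lesssim\ell^7n^{-a}.
$$

• ***Variance.*** By (3) and (6), for $x\in I_j\cap A$,

$$
\phi(x)^a\operatorname{Var}\hat s_\theta(x)\le\big(1+O(1/\ell)\big)\frac{\rho^{j(a-1)}}n\int_{I_j}K_{b(x)}^2(x-y)\,s(y)\,dy.
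$$

By Fubini's theorem, the integral of this over the core is at most

$$\big(1+O(1/\ell)\big)\frac{\|K\|^2}{nh}\int_{I_j}s\,\phi^{a-1+\gamma}.$$

Summing over $j$ gives the variance term of the proposition. By (8), the rims contribute $O(J\ell^2\eta^{-2}n^{-a})$ in total.

• ***Bias due to the pilot sample.*** For $x\in A$, (3) shows that the conditional bias is $B_1(x)+B_2(x)$, where

$$
B_1(x)=(K_{b(x)}\star s)(x)-s(x),\qquad B_2(x)=\big(K_{b(x)}\star(\bar s-s)\big)(x).
$$

Apply Young's inequality on each block, once for each of the $O(\ell)$ values of $b$. This gives $\int_AB_2^2\phi^a\lesssim\ell\int_0^{t_J}(\bar s-s)^2\phi^a$. By (7), its expectation on $\Omega$ is $O(\ell^4n^{-a})$.

• ***Smoothing bias.*** Write $\mu=\mu_\beta(K)$. We claim that

$$
\sum_j\rho^{ja}\int_{I_j\cap A}B_1^2\le\big(1+O(1/\ell)\big)\mu^2Lh^{2\beta}. \tag{9}
$$

For fixed knots, $s\mapsto B_1$ is a continuous linear map on $L^2(0,t_J)$ that annihilates constants. It is therefore enough to prove (9) for $s=f\in L^2(\mathbb R)$ with $|f|_\beta^2\le L$. Define $g$ and $Q$ by

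$$g^*(\xi)=|\xi|^\beta f^*(\xi),\qquad Q^*(\xi)=\frac{K^*(\xi)-1}{|\xi|^\beta}.$$

Then $\|g\|^2\le L$, $\|Q^*\|_\infty=\mu$, and $K_b\star f-f=b^\beta Q_b\star g$ for every $b>0$.

We need two properties of $Q$. Near zero, $K^*-1$ is $\xi^r$ times a smooth function, with $r\ge\beta+2$. At infinity, $K^*$ and its derivatives decay rapidly. Therefore $Q^*=(1+\xi^2)^{-\beta/2}(w-1)$ with $w\in H^1(\mathbb R)$. Both $w$ and $(1+\xi^2)^{-\beta/2}$ are Fourier transforms of integrable functions, so $Q\in L^1$. Also $(Q^*)''\in L^1$, so $|Q(z)|\lesssim z^{-2}$.

The condition $\gamma\le a/(2\beta)$ gives

$$\rho^{ja}h_j^{2\beta}\le h^{2\beta}.$$

By Plancherel's formula, the rims then contribute to (9) at most

$$
\sum_j\rho^{ja}\sum_{2^k\le\eta h_j}\mu^2L\,2^{2k\beta}\lesssim J\eta^{2\beta}h^{2\beta}.
$$

For the core $I_j^\circ$, split $g=g\mathbf 1_{I_j}+g\mathbf 1_{I_j^c}$. The second part is seen only through the values $Q(z)$ with $|z|\ge1/\eta$. Using Plancherel's formula for the first part and Young's inequality for the second,

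$$
\|Q_{h_j}\star g\|_{L^2(I_j^\circ)}\le\mu\|g\mathbf 1_{I_j}\|+O(\eta)\|g\|.
$$

The blocks are disjoint, so the cores contribute at most $Lh^{2\beta}(\mu+O(\eta\sqrt J))^2$. Both $J\eta^{2\beta}$ and $\eta\sqrt J$ are $O(1/\ell)$, which proves (9).

Finally, use $(B_1+B_2)^2\le(1+1/\ell)B_1^2+(1+\ell)B_2^2$ together with (6). All the remainders are $O(\ell^7\eta^{-2}n^{-a})=O(e^{3\sqrt\ell}n^{-a})$. □

### 5.4. Proof of Proposition 3

Condition on the pilot and main samples, and write $\|t\|_*^2=\int_0^{t_J}t^2\hat\phi^a$. For $t$ vanishing outside $[0,t_J)$, (3) gives

$$\operatorname{crit}(t)=\|t-\bar s\|_*^2-\|\bar s\|_*^2-2\Delta(t),$$

where $\Delta$ is linear and centered. By (6),

$$
\mathbb E\Delta(t)^2\le\frac1m\int t^2\hat\phi^{2a-2}s\phi\lesssim\ell^2n^{-a}\|t\|_*^2.
$$

Fix $\theta\in\Theta_n$ and let

$$S=\max_{\theta'\in\Theta_n}\frac{|\Delta(\hat s_{\theta'}-\hat s_\theta)|}{\|\hat s_{\theta'}-\hat s_\theta\|_*},$$

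with $0/0=0$. Bounding the maximum of squares by their sum gives $\mathbb ES^2\lesssim\ell^5n^{-a}$.

Put $e=\|\hat s_\theta-\bar s\|_*$ and $\hat e=\|\hat s-\bar s\|_*$. The definition of $\hat\theta$ yields $\hat e^2\le e^2+2S(\hat e+e)$, so $\hat e\le e+2S$. Consequently

$$
\|\hat s-s\|_*^2\le(1+1/\ell)\|\hat s_\theta-s\|_*^2+8(1+\ell)\big(\|\bar s-s\|_*^2+S^2\big).
$$

By (6), replacing $\hat\phi^a$ with $\phi^a$ costs a factor $1+O(1/\ell)$. On $[t_J,\infty)$, both estimators vanish and have the same loss. Take expectations and use (7). □

### 5.5. Proof of Theorem 4

For a kernel $K$, let $\mathcal E(K)=\min_{h>0}\{\mu_\beta(K)^2Lh^{2\beta}+\|K\|^2/h\}$.

**Lemma 7.** *For every integer $r\ge\beta+2$, $\ \inf\{\mathcal E(K):K\in\mathcal K\cap\mathcal K_r\}\le P(\beta,L)$.*

*Proof.* The quantity $\mathcal E(K)$ is invariant under $K\mapsto K_\lambda$, and it is a continuous increasing function of $\mu_\beta(K)$ and $\|K\|$. Pinsker's kernel, with transform $(1-|\xi|^\beta)_+$, has $\mu_\beta=1$ and squared norm $2\beta^2/(\pi(\beta+1)(2\beta+1))$. These values give $\mathcal E=P(\beta,L)$.

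Approximate $(1-|\xi|^\beta)_+$ from above, in $L^2$, by an even $C_c^\infty$ function that is at most $1$ and equals $1$ near zero. Its inverse transform is a Schwartz kernel with $\mu_\beta\le1$, whose moments of positive order vanish.

Cut this kernel off smoothly far from the origin, and restore its moments of order less than $r$ by adding a small combination of $r$ fixed test functions. The resulting compactly supported kernel is arbitrarily close to it in the Schwartz topology. If two kernels $K,\tilde K$ have the same moments of order less than $r$, then

$$
|K^*(\xi)-\tilde K^*(\xi)|\le\min(1,|\xi|^r)\int(1+|x|^r)\,|K-\tilde K|.
$$

Since $\min(1,|\xi|^r)\le|\xi|^\beta$, the change in $\mu_\beta$ is arbitrarily small. Finally, rescale the kernel so that it lies in $\mathcal K_r$, and approximate it by an element of $\mathcal K\cap\mathcal K_r$, using the same inequality. □

Suppose $a>\nu$, and let $\varepsilon>0$. Choose $K$ by Lemma 7 with $\mathcal E(K)\le P(\beta,L)+\varepsilon$. Note that $a-1+a/(2\beta)=a/\nu-1$. We can thus choose a positive rational $\gamma\le a/(2\beta)$ with

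$$0<\frac1{a-1+\gamma}\le\frac\nu{a-\nu}+\varepsilon.$$

Lemma 1, applied to $w(u)=u^{a-1+\gamma}-u^{a/\nu-1}\ge0$, gives $\int s\phi^{a-1+\gamma}\le D+\varepsilon$, where $D=D(s,G)$. Moreover,

$$
\min_{h>0}\Big\{\mu_\beta(K)^2Lh^{2\beta}+\frac{\|K\|^2(D+\varepsilon)}{nh}\Big\}=\mathcal E(K)\Big(\frac{D+\varepsilon}n\Big)^\nu.
$$

By (4), the minimizer is of order $n^{-1/(2\beta+1)}$, uniformly over $\Sigma$. Rounding it to the grid $\{\rho^k\}$ costs a factor $1+O(1/\ell)$, and for large $n$ the resulting triple belongs to $\Theta_n$. The remainders in Propositions 2 and 3 are $o(n^{-\nu})$. Hence, uniformly over $\Sigma$,

$$n^\nu\,\mathbb E\|\hat s-s\|^2_{\phi^a}\le(P(\beta,L)+\varepsilon)(D+\varepsilon)^\nu+o(1).$$

Since $D$ is bounded, letting $\varepsilon\to0$ proves the first claim.

Suppose now $a\le\nu$. Take any $K\in\mathcal K\cap\mathcal K_r$ with $r\ge\beta+2$, and any positive rational $\gamma<a/(2\beta)$. Then $a-1+\gamma<0$, and by Lemma 1 the integral in Proposition 2 is $O(n^{1-a-\gamma})$. A bandwidth $h\asymp n^{-\gamma}$ gives a risk $O(n^{-2\beta\gamma})$. Apply Proposition 3, and let $2\beta\gamma\uparrow a$. □

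### 5.6. Proof of Theorem 5

Let $\phi_0$ correspond to $(s_0,G)$. Fix $T>0$ with $\phi_0(T)>0$; if there is none, the claim is trivial. By monotone convergence, it suffices to prove the bound with $D$ replaced by $D_T=\int_0^Ts_0\phi_0^{a/\nu-1}$.

• ***The prior.*** Fix $\varepsilon\in(0,1)$, and define $h\asymp n^{-1/(2\beta+1)}$ by

$$
\frac{\beta D_T}{\pi(\beta+1)(2\beta+1)\,nh^{2\beta+1}}=(1-\varepsilon)L. \tag{10}
$$

Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\|\chi\|^2\ge1-\varepsilon$. Let $R$ be a large constant. Put $x_i=iRh$, and keep the cells $[x_i,x_{i+1}]$ contained in $[0,T]$. For $k\ge1$, let $\xi_k=2\pi k/(Rh)$ and

$$
e_{ik1}(x)=\sqrt{\frac2{Rh}}\ \chi\Big(\frac{x-x_i}{Rh}\Big)\cos\big(\xi_k(x-x_i)\big).
$$

Define $e_{ik2}$ in the same way with a sine. Set

$$
v_i=\frac{s_0(x_i)}{n\phi_0(x_i)},\qquad\omega_{ik}=\frac{(2\pi k/R)^\beta}{\phi_0(x_i)^{a/2}},\qquad\tau_{ik}^2=v_i\Big(\frac1{\omega_{ik}}-1\Big)_+.
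$$

Let the $\zeta_{ikl}$ be i.i.d. and centered with variance $1$, with a compactly supported $C^1$ density of Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled Gaussian will do. The prior is

$$s=s_0+f,\qquad f=\sum_{i,k,l}\tau_{ik}\zeta_{ikl}e_{ikl}.$$

Only indices $k\le R$ contribute, and $\tau_{ik}^2\lesssim1/n$. Thus $\|f\|_\infty\lesssim(nh)^{-1/2}\lesssim h^\beta$ on the whole support of the prior. In particular, $s/s_0$ and $\phi/\phi_0$ tend to $1$ uniformly on $[0,T]$.

For $F(\omega)=(1-\omega)_+$ or $F(\omega)=\omega(1-\omega)_+$, Riemann sums in $i$ and then in $k$ give

$$
\lim_{R\to\infty}\lim_{n\to\infty}\ nh\sum_{i,k}2v_i\,\phi_0(x_i)^aF(\omega_{ik})=\frac{D_T}\pi\int_0^1F(t^\beta)\,dt. \tag{11}
$$

Here we use that $\phi_0$ is monotone, hence Riemann integrable. The last integral equals $\beta/(\beta+1)$ for the first choice of $F$, and $\beta/((\beta+1)(2\beta+1))$ for the second.

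• ***The prior concentrates on $\mathcal V_\delta$.*** We have $|e_{ik1}|_\beta^2+|e_{ik2}|_\beta^2=2\kappa_k\xi_k^{2\beta}$, where

$$\kappa_k=\frac1{2\pi}\int\Big|1+\frac{\xi}{2\pi k}\Big|^{2\beta}|\chi^*(\xi)|^2d\xi\longrightarrow\|\chi\|^2\quad(k\to\infty).$$

Therefore

$$
\mathbb E|f|_\beta^2=h^{-2\beta}\sum_{i,k}2\kappa_kv_i\,\phi_0(x_i)^a\,\omega_{ik}(1-\omega_{ik})_+.
$$

By (10) and (11), its iterated limit is $\|\chi\|^2(1-\varepsilon)L<L$.

Write $|f|_\beta^2=\zeta^\top B\zeta$, with $B$ positive semidefinite, and fix an integer $r\ge\beta$. As the cells are disjoint, every vector $\zeta$ satisfies

$$\|f\|^2\lesssim n^{-1}|\zeta|^2,\qquad\|f^{(r)}\|^2\lesssim n^{-1}h^{-2r}|\zeta|^2.$$

Hölder's inequality gives

$$|f|_\beta\le\|f\|^{1-\beta/r}\|f^{(r)}\|^{\beta/r}, \tag{12}$$

so the operator norm of $B$ is $O(n^{-1}h^{-2\beta})=O(h)$. Hence

$$\operatorname{Var}|f|_\beta^2\lesssim\operatorname{tr}B^2\lesssim h\operatorname{tr}B\to0.$$

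For every large fixed $R$, it follows that $\mathbb P(s\notin\mathcal V_\delta)\to0$.

Clipping an estimator to $s_0\pm O(h^\beta)$ on $[0,T]$ does not increase its error at any point of the support of the prior. After clipping, its loss on $[0,T]$ is always $O(n^{-\nu})$. So the minimax risk over $\mathcal V_\delta$ is at least the Bayes risk for the loss $\int_0^T(\tilde s-s)^2\phi_0^a$, minus $o(n^{-\nu})$.

• ***The Bayes risk.*** The likelihood of one observation is proportional to $s(X)^Ye^{-\Lambda(X)}$. By (3), the Fisher information of the sample in a direction $t$ is $n\int t^2\phi/s$.

Fix a cell $i$, and let $t=\sum_{k,l}\lambda_{kl}e_{ikl}$, the sum being over the indices with $\tau_{ik}>0$. Since $\chi\le1$, we have $\|t\|^2\le|\lambda|^2$. Since $\phi_0\le\phi_0(x_i)$ on the cell, the information is at most $(1+\varepsilon)|\lambda|^2/v_i$ for large $n$. For $x$ in the cell, Lemma 9 below gives

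$$
\mathbb E\big(\tilde s(x)-s(x)\big)^2\ge\sup_\lambda\frac{\big(\sum\lambda_{kl}e_{ikl}(x)\big)^2}{(1+\varepsilon)\sum\lambda_{kl}^2(v_i^{-1}+\tau_{ik}^{-2})}=\frac1{1+\varepsilon}\sum_{k,l}v_i(1-\omega_{ik})_+\,e_{ikl}^2(x).
$$

Integrating against $\phi_0^a$ and summing over the cells, the Bayes risk is at least

$$
\frac{1-\varepsilon}{1+\varepsilon}\sum_{i,k}2v_i\,\phi_0(x_{i+1})^a(1-\omega_{ik})_+.
$$

By telescoping, replacing $x_{i+1}$ with $x_i$ changes this sum by $O(1/n)$. By (11), as $n\to\infty$ and then $R\to\infty$, the sum is equivalent to

$$\frac{\beta D_T}{\pi(\beta+1)nh}=P\big(\beta,(1-\varepsilon)L\big)\Big(\frac{D_T}n\Big)^\nu,$$

where the equality comes from (10). Let $\varepsilon\to0$. □

### 5.7. Proof of Corollary 1

The upper bounds follow from Theorem 4 and (4). For the lower bounds, apply Theorem 5 with $s_0\equiv1/2$, $\delta=1/2$ and no censoring. The corresponding pairs belong to $\Sigma$. By Lemma 1, $D=\nu/(a-\nu)$ if $a>\nu$, and $D=\infty$ otherwise.

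It remains to check that $\mathcal R_n\gtrsim n^{-a}$. Without censoring, compare $s_0$ with $s_0+\psi(\cdot-2\ell)$, where $\psi\in C_c^\infty(0,1)$ is fixed, nonzero and small. The two laws of the sample coincide on the event $\{\max_iX_i\le2\ell\}$, which has probability $(1-1/n)^n\ge1/4$. On $[2\ell,2\ell+1]$, both weights are at least $(en)^{-a}$. For any estimator, the two risks thus sum to at least $(en)^{-a}\|\psi\|^2/8$. □

### 5.8. Proof of Theorem 6

Any hazard rate $0\le s\le1$, paired with the censoring hazard $1-s$, gives $\phi(x)=e^{-x}$. Call $f$ admissible if $\|f\|_\infty\le1/2$ and $|f|^2_\beta\le L$. Let $\mathcal R$ be the maximal risk on $[1,\infty)$ over the hazards $s=1/2+f$ with $f$ admissible. We may assume $\mathcal R\le1$. Put

$$
w(x,y)=\mathbf 1_{x\le T}\,e^{-\gamma y}\,k\big(\Phi_\gamma(x)-\Phi_\gamma(y)\big),\qquad H_j=\iint_{[j,j+1]^2}w^2\quad(j\ge1).
$$

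By (3), $\mathbb E\tilde s(x)=Ws(x)$, where $Ws(x)=\int w(x,y)s(y)\,dy$.

• ***The variance bounds the $H_j$ from above.*** For $s\equiv1/2$,

$$n\operatorname{Var}\tilde s(x)=\tfrac12\int w^2(x,y)e^y\,dy-\big(Ws(x)\big)^2.$$

Also $\int_1^\infty(Ws)^2\phi\le(1/2+\sqrt{\mathcal R})^2$. Integrating against $e^{-x}$ over $[1,\infty)$ gives

$$
\sum_{j\ge1}H_j\lesssim n\mathcal R+1. \tag{13}
$$

• ***The bias bounds them from below.*** Subtracting the biases at $1/2+f$ and at $1/2$, we get $\int_1^\infty(Wf-f)^2\phi\le4\mathcal R$ for every admissible $f$.

Fix $j\ge1$ and put $q=\lfloor4H_j\rfloor+1$. Take a fixed $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$. The functions $\psi_i=\sqrt q\,\psi(q(\cdot-j)-i)$, $0\le i<q$, are orthonormal. Let

$$f=c_0\,q^{-\beta-1/2}\sum_i\pm\psi_i,\qquad\text{so that}\quad\|f\|=c_0q^{-\beta}.$$

By (12), $f$ is admissible for all choices of signs if $c_0=c_0(\beta,L)$ is small enough.

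By Bessel's inequality, the average of $\int_j^{j+1}(Wf)^2$ over the signs is at most $\|f\|^2H_j/q\le\|f\|^2/4$. For some choice of signs, we thus have $\int_j^{j+1}(Wf-f)^2\ge\|f\|^2/4$. Hence

$$
\mathcal R\gtrsim e^{-j}(1+H_j)^{-2\beta}\qquad(j\ge1). \tag{14}
$$

Since $H_j=0$ for $j\ge T$, this implies $\mathcal R\gtrsim e^{-T}$. We may therefore assume $T\ge2$.

• ***Case $\gamma=0$.*** We may assume $\mathcal R\le(\ell/n)^\nu$, so that $T\gtrsim\ell$. By translation invariance, $H_j=H_1$ whenever $j+1\le T$. Then (13) gives $H_1\lesssim(n/\ell)^{1-\nu}$, and (14) with $j=1$ gives $\mathcal R\gtrsim(\ell/n)^\nu$.

• ***Case $\gamma>0$.*** Let $\lambda=\Phi_\gamma(2)-\Phi_\gamma(1)$. The image of $[j,j+1]$ under $\Phi_\gamma$ has length $\lambda e^{-\gamma(j-1)}$. Changing variables,

$$
H_1\gtrsim\int_{|t|\le\lambda/2}k^2(t)\,dt,\qquad H_j\le e^{-\gamma j}\int_{|t|\le\lambda e^{-\gamma(j-1)}}k^2(t)\,dt.
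$$

Take the smallest $j$ with $e^{\gamma(j-1)}\ge2(n\mathcal R+1)$. Then $H_j\lesssim e^{-\gamma j}H_1\lesssim1$ by (13). So (14) gives $\mathcal R\gtrsim(n\mathcal R+1)^{-1/\gamma}$, and therefore $\mathcal R\gtrsim n^{-1/(1+\gamma)}$. □

### 5.9. Useful tools

The first tool is a classical ratio inequality (see Wellner 1978). It follows from Doob's inequality for the reverse martingale $\Gamma(u)/u$ and the binomial Chernoff bound.

**Lemma 8.** *Let $\Gamma$ be the empirical distribution function of $m$ independent uniform variables. For $u_0,\varepsilon\in(0,1)$,*

$$\mathbb P\Big(\sup_{u_0\le u\le1}|\Gamma(u)/u-1|>\varepsilon\Big)\le2e^{-mu_0\varepsilon^2/3}.$$

The second is the van Trees inequality (Gill and Levit 1995).

**Lemma 9.** *Let $\vartheta\in\mathbb R^d$ have independent coordinates, with compactly supported $C^1$ densities of Fisher informations $\mathcal J_k$. Given $\vartheta$, let the data have a likelihood that is $C^1$ in $\vartheta$, with bounded score and information matrix $\mathcal I(\vartheta)$. Then, for every statistic $S$ and all vectors $e$ and $\lambda\ne0$,*

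$$
\mathbb E(S-e^\top\vartheta)^2\ge\frac{(e^\top\lambda)^2}{\mathbb E[\lambda^\top\mathcal I(\vartheta)\lambda]+\sum_k\lambda_k^2\mathcal J_k}.
$$
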